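# MULTI-STAGE SUPERPOSITIONS OF CHOICE FUNCTIONS: EXPRESSIVE POWER AND NUMBER OF STAGES

Claude

*Autonomous unpublished manuscript*

Superpositions of arbitrarily many choice functions on $n$ alternatives are studied. All stages are taken from one of the seven domains defined by the heredity (**H**), concordance (**C**) and outcast (**O**) conditions. The final choice is assumed to be non-empty, although a stage may have empty values on sets that never reach it. We characterize the functions generated by **H** and by **H∩O**; the latter are exactly the multi-stage q-Pareto procedures. The number of stages needed in the worst case is $n-1$ for **H**, of order $n^2$ for **H∩C**, **H∩O** and **H∩C∩O**, and $2^n$ up to a polynomial factor for **C**, **O** and **C∩O**. Each of the last three domains generates every single-valued choice function. For such functions the worst case falls to order $n$ for **C** and **O**, while for **C∩O** it is only shown to lie between $n-1$ and $n(n-1)$.

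## Introduction

In a superposition of choice functions, each function chooses from the alternatives that the previous one has kept. Shvydun [2] examined several hundred two-stage procedures of this kind and found that the rationality conditions rarely hold for them. His study recalls a theorem of Aizerman and Aleskerov [1], according to which superposition leads out of the domains **H**, **C**, **O** and out of all their intersections.

This theorem does not say where superposition leads. Suppose that every stage satisfies a given rationality condition and that any number of stages may be used. Which choice functions are obtained, and after how many stages do new functions stop appearing?

We answer the second question for all seven domains: exactly for **H**, up to a constant factor for its three subdomains, and up to a polynomial factor for the other three. The number of stages is polynomial precisely for the domains that impose heredity. We answer the first question for **H** and **H∩O** and, for single-valued choice, for **C**, **O** and **C∩O**. The final choice is assumed to be non-empty throughout.

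We begin with earlier work and the definitions. Two theorems follow, one on the functions that can be obtained and one on the number of stages. The proofs are collected in Appendix 1.

## A survey of the literature

Let $A$ be a set of $n\ge3$ alternatives. A choice function assigns a subset $F(X)\subseteq X$ to every presentation $X\subseteq A$. It *rejects* the alternatives of $X\setminus F(X)$. We write $X-x$ for $X\setminus\{x\}$ and $X+x$ for $X\cup\{x\}$.

*Definition 1* [1, 3]. A choice function $F$ satisfies

- heredity (**H**) if $Y\subseteq X$ implies $F(X)\cap Y\subseteq F(Y)$;
- concordance (**C**) if $F(X)\cap F(Y)\subseteq F(X\cup Y)$ for all $X,Y$;
- outcast (**O**) if $F(X)\subseteq Y\subseteq X$ implies $F(Y)=F(X)$.

The same letters denote the corresponding domains of functions.

**Theorem 1** [1]. In general, none of the domains **H**, **C**, **O**, **H∩C**, **H∩O**, **C∩O**, **H∩C∩O** is closed under superposition.

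The domain **H∩O** consists of Plott's path-independent functions [4, 5]. It is closed under union [5]. It is also closed under the sequential operation studied by Danilov [6], in which the second function chooses among the alternatives *rejected* by the first. Neither operation is a superposition.

*Definition 2* (see [2, 7]). Given several criteria, $y$ dominates $x$ if it is better on each of them. The *q-Pareto rule* chooses those $x\in X$ that are dominated by at most $q$ alternatives of $X$.

Procedures with two stages are well studied. Their reducibility to one stage is considered in [1, 7]. Procedures whose second stage maximizes a linear order are characterized in [8], [9] and [10], for a first stage from **O**, **H** and **H∩O**, respectively.

The closest work on many stages concerns choice by binary relations, that is, the domain **H∩C**. Sholomov [11, 12] studied the complexity of such mechanisms and of their minimization. Manzini and Mariotti [13, 14] and Apesteguia and Ballester [15] studied them as sequentially rationalizable choice. The reducibility axiom of [14] asks, roughly, for a pair $x,y$ such that $y$ can be removed without affecting the choice whenever $x$ is present. Condition **R** below is a version of this idea for one presentation at a time.

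We include the domains **H∩C** and **H∩C∩O** for completeness and claim no priority for them. For the other five domains we know of no earlier description of the closure or estimate of the number of stages.

Finally, Cameron et al. [16] studied lengths of products of transformations that move one point along an arc of a digraph. Our general upper bound uses their counting argument. Their lower bounds do not apply here, because one stage can change exponentially many presentations.

## Multi-stage superposition choice procedures

A *representation* of a choice function $C$ over a domain $Q$ is a sequence of stages $F_1,\dots,F_T\in Q$, $T\ge1$, such that
$$C(X)=F_T(\dots F_2(F_1(X))\dots)\quad\text{for all }X\subseteq A.$$

*Note 1.* The represented function always satisfies $C(X)\ne\emptyset$ for $X\neq\emptyset$. As in [1, 2], the domains themselves include functions with empty values. We use such stages only in paragraphs 2.1 and 6.2 of Appendix 1, and their empty values occur on sets that never reach them.

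*Definition 3.* The *closure* $\langle Q\rangle$ is the set of functions $C$ with non-empty values that have a representation over $Q$. The *depth* of $C$ is the least length of such a representation. Let $D_Q(n)$ be the largest depth in $\langle Q\rangle$, and let $d_Q(n)$ be the largest depth of a single-valued function in $\langle Q\rangle$.

*Note 2.* The first $k$ stages of a shortest representation form a function of depth exactly $k$. Hence every additional stage gives new functions until the number $D_Q(n)$ is reached, and none does afterwards.

*Definition 4.* A set $X$ is *fixed* if $C(X)=X$. An alternative $x\in X$ is *removable* from $X$ if $C(X-x)=C(X)$. We consider two conditions on $C$:

- **S**: every subset of a chosen set $C(X)$ is fixed;
- **R**: every non-fixed set has a removable alternative.

Every single-valued function satisfies **S**.

## A study of the expressive power of multi-stage procedures

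**Theorem 2.** Let $C$ be a choice function with non-empty values.

1°. $C\in\langle\mathbf H\rangle$ if and only if $C$ satisfies **S**.

2°. The following are equivalent:

- a) $C\in\langle\mathbf{H\cap O}\rangle$;
- b) $C$ satisfies **S** and **R**;
- c) $C$ is a superposition of q-Pareto rules with two criteria each, where the criteria and $q$ may depend on the stage.

3°. Every single-valued $C$ belongs to $\langle\mathbf H\rangle$ and to $\langle\mathbf{C\cap O}\rangle$, and hence to $\langle\mathbf C\rangle$ and $\langle\mathbf O\rangle$.

The three parts are proved in paragraphs 2.1, 3.1 and 6.1 of Appendix 1.

*Example 1.* Let $A=\{1,\dots,n\}$. Choose $\max X$ if $|X|$ is even and $\min X$ if $|X|$ is odd. No alternative is removable from a set with at least three elements. This function is therefore a superposition of functions from **H**, and also of functions from **O**, but not of functions from **H∩O**. Thus
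$$\langle\mathbf{H\cap O}\rangle\ne\langle\mathbf H\rangle\cap\langle\mathbf O\rangle.$$

*Example 2.* Single out an alternative $u$. Order the others linearly and form $\lfloor (n-1)/2\rfloor$ disjoint couples among them. Call an element of $X-u$ *single* if it has no partner in $X$. Choose $u$ if $u\in X$ and at most one element is single. Otherwise choose $\max(X-u)$. This function satisfies **S** and **R**, but it needs at least $n(n-2)/8$ path-independent stages (paragraph 3.2).

## The number of stages of superposition choice procedures

**Theorem 3.** For choice functions with non-empty values on $n\ge3$ alternatives, the bounds of Table 1 hold.

**Table 1. The largest depth ($m=\lfloor (n-1)/2\rfloor$; $c>0$ is an absolute constant)**

| Domain $Q$ | All functions, $D_Q(n)$ | Single-valued functions, $d_Q(n)$ |
|---|---|---|
| **H** | $n-1$ | $n-1$ |
| **H∩O** | from $m(m+1)/2$ to $n(n-1)$ | the same bounds |
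| **H∩C**, **H∩C∩O** | from $5\lfloor n/5\rfloor^2$ to $n(n-1)/2$ | the same bounds |
| **C** | from $2^{n-O(\log n)}$ to $n2^{n-1}$ | from $n/4-1$ to $n-1$ |
| **O** | from $c\,2^n$ to $n2^{n-1}$ | from $n-1$ to $21n$ |
| **C∩O** | from $2^{n-O(\log n)}$ to $n2^{n-1}$ | from $n-1$ to $n(n-1)$ |

The proof occupies sections 2–6 of Appendix 1. Each lower bound comes from a function for which many rejections are forced to occur at different stages, whatever representation is used. The upper bound $21n$ is obtained by a probabilistic construction.

## Conclusion

For functions with non-empty values, condition **S** is all that survives of heredity under superposition. Conditions **S** and **R** are all that survives of path independence, and two-criteria q-Pareto rules already generate every function satisfying them. Concordance and outcast, even together, place no restriction on a single-valued final choice.

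In the four domains that impose heredity, every such procedure can be shortened to fewer than $n^2$ stages from the same domain. In the other three, $2^{n-O(\log n)}$ stages may be necessary. These bounds count stages and do not measure the cost of computing a stage.

Two problems are left open. One is the order of growth of $d_{\mathbf{C\cap O}}(n)$. The other is a description of the multi-valued members of $\langle\mathbf C\rangle$, $\langle\mathbf O\rangle$ and $\langle\mathbf{C\cap O}\rangle$.

## Appendix 1. Proofs of Theorems 2 and 3

### 1. Auxiliary statements

Let $F_1,\dots,F_T$ represent $C$. The *trajectory* of $X$ is the sequence $X,F_1(X),F_2(F_1(X)),\dots$ Every stage leaves every fixed set of $C$ unchanged, and all singletons are fixed.

Let $t(X)$ be the least $s$ with $F_s(X)\ne X$, and put $t(X)=\infty$ if $X$ is fixed. Thus $X$ reaches stage $s$ unchanged whenever $s\le t(X)$. For single-valued functions we identify $\{x\}$ with $x$.

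**Lemma 1.** Let $s=t(X)<\infty$.

a) If all stages satisfy **H**, then $t(Y)\ge s$ for all $Y\subseteq X$. Moreover, $X'=F_s(X)$ satisfies $t(X')>s$ and $C(X')=C(X)$.

b) If all stages satisfy **O**, $F_s$ rejects $x$ from $X$, and $t(X-x)\ge s$, then $x$ is removable from $X$.

In particular, over **H∩O** the stage $t(X)$ rejects only removable alternatives from $X$.

*Proof.* a) By **H**, a function $F$ leaves every subset of $F(X)$ unchanged. So the stages before $s$ leave all subsets of $X$ unchanged, and $F_s(X')=X'$. The trajectories of $X$ and $X'$ coincide after stage $s$.

b) Both $X$ and $X-x$ reach stage $s$ unchanged, and $F_s(X-x)=F_s(X)$. ∎

For $y\in L\subseteq U$, let $E(y;L,U)$ be the function that rejects $y$ from every $X$ with $L\subseteq X\subseteq U$ and rejects nothing else.

**Lemma 2.** The function $E(y;L,U)$ satisfies **O**. It satisfies **H** if $U=A$, and **C** if $|L|=2$.

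*Proof.* The function rejects at most one alternative and leaves its own values unchanged, which gives **O**. If $U=A$, rejection passes to supersets, which is **H**.

Let $L=\{w,y\}$ and $y\in X'\cap X''$, and suppose that $y$ is rejected from $X'\cup X''$. Both sets lie in $U$ and one of them contains $w$, so $y$ is rejected from that set. This gives **C**. ∎

### 2. The domain H

***2.1 Closure and upper bound***

A subset of $C(X)$ is contained in a value of every stage. Over **H** it is therefore left unchanged by every stage, so **S** is necessary.

Conversely, let $C$ satisfy **S**. Then subsets of fixed sets are fixed. Let $G_k$ reject $y$ from $X$ if and only if $y\in Y\setminus C(Y)$ for some $k$-element set $Y\subseteq X$. Rejection passes to supersets, so $G_k\in\mathbf H$.

The function $G_k$ agrees with $C$ on $k$-element sets. It changes neither smaller sets nor fixed sets. Apply $G_n,G_{n-1},\dots,G_2$ in this order. A set $X$ with $|X|\ge2$ is unchanged until $G_{|X|}$ replaces it by the fixed set $C(X)$. This proves part 1° of Theorem 2 and the bound $n-1$.

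***2.2 Lower bound***

Let $[k]=\{1,\dots,k\}$ and $A=[n]$. Put $C([k])=k-1$ for $2\le k\le n$, and $C(X)=\max X$ for all other non-empty $X$. Consider any representation over **H**, and let $2\le k<n$. By Lemma 1a, $t([k+1])\le t([k])$.

Suppose that both numbers equal $s$. Then $k\in F_s([k+1])$, and so $k\in F_s([k])$ by **H**. But $C$ chooses $k$ from every proper subset of $[k]$ containing $k$, whereas Lemma 1a gives $C(F_s([k]))=k-1$. Hence $t([n])<\dots<t([2])$, and $T\ge n-1$.

### 3. The domain H∩O

***3.1 Closure and upper bound***

*a) implies b).* Condition **S** follows from paragraph 2.1, and **R** follows from Lemma 1.

*b) implies a).* For each non-fixed $Y$ select a removable alternative $r(Y)$. Let $G_{k,x}$ reject $x$ from $X$ if $X$ contains a non-fixed $k$-element set $Y$ with $r(Y)=x$, and let it reject nothing else. As in Lemma 2, $G_{k,x}\in\mathbf{H\cap O}$. By **S**, it leaves fixed sets unchanged.

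For $k=n,\dots,2$, apply the group of $n$ functions $G_{k,x}$, $x\in A$, in any order. Suppose that every set reaching group $k$ is fixed or has at most $k$ elements. The group replaces each non-fixed $k$-element set $Y$ by $Y-r(Y)$ and changes no other set that reaches it. So the supposition holds for $k-1$, and $C$ is constant along each trajectory.

The final set is fixed, and hence equals the value of $C$ on the initial set. This representation has $n(n-1)$ stages.

*b) implies c).* The same argument applies when group $k$ consists of the functions $E(r(Y);Y,A)$ for all non-fixed $k$-element sets $Y$. It remains to realize $E(y;Y,A)$ for $|Y|\ge2$.

Let the first criterion list $A\setminus Y$, then $Y-y$, then $y$, from best to worst. Let the second list $Y-y$ in reverse order, then $y$, then $A\setminus Y$ in reverse order. The only dominations are those of $y$ by the elements of $Y-y$. With $q=|Y|-2$, the q-Pareto rule is $E(y;Y,A)$.

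*c) implies a).* The survey in [2] ascribes only condition **C** to the q-Pareto rule, so we check directly that the rule $F$ of Definition 2 satisfies **H** and **O**. Heredity holds because deleting alternatives creates no dominators.

Let $F(X)\subseteq Y\subseteq X$ and $x\in Y\setminus F(X)$. Among the rejected alternatives of $X$ that equal or dominate $x$, take a maximal one with respect to domination. It has more than $q$ dominators in $X$. All of them lie in $F(X)\subseteq Y$ and dominate $x$. Thus $x\notin F(Y)$. Together with **H**, this gives $F(Y)=F(X)$.

***3.2 Lower bound***

Take the function of Example 2, with $m$ couples. To check **R**, let $|X|\ge2$.

- If $u$ is chosen, remove the single element. If there is none, remove any member of a couple.
- If $u\in X$ is not chosen, remove $u$.
- If $u\notin X$, remove any element other than the maximum.

Now consider any representation over **H∩O**. Let $Z$ consist of $u$ and $g\ge2$ whole couples, and denote the partner of $a$ by $\bar a$.

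For $a\in Z-u$, the only alternative removable from $Z-a$ is $\bar a$. Indeed, any other deletion removes $u$ or creates a second single element. By Lemma 1, stage $t(Z-a)$ rejects exactly $\bar a$ from $Z-a$.

In each couple of $Z$ select a member $a$ with $t(Z-a)\le t(Z-\bar a)$. We claim that the $g$ resulting numbers $t(Z-a)$ are distinct.

Suppose that $t(Z-a)=t(Z-b)=s$ for selected members of different couples. By **H**, $F_s$ rejects both $\bar a$ and $\bar b$ from $Z$. By **O**, $F_s(Z-\bar a)=F_s(Z)$, so $F_s$ rejects $\bar b$ from $Z-\bar a$. Since $t(Z-\bar a)\ge s$, we get $t(Z-\bar a)=s$. But that stage rejects only $a$ from $Z-\bar a$, a contradiction.

All $g$ numbers are at least $t(Z)$, so one of them satisfies $t(Z-a)\ge t(Z)+g-1$. By Lemma 1a,
$$t(Z-a-\bar a)\ge t(Z)+g.$$
The set on the left consists of $u$ and $g-1$ whole couples. Repeating the argument for $g=m,m-1,\dots,2$ gives $T\ge m(m+1)/2\ge n(n-2)/8$.

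### 4. The domains H∩C and H∩C∩O

***4.1 Upper bound***

In a shortest representation of a function other than the identity, every stage rejects some $y$ from some set $X$ that reaches it. By **C**, it rejects $y$ from $\{x,y\}$ for some $x\in X$. Here $x\ne y$, because singletons are fixed.

By **H**, no value of this stage contains both $x$ and $y$. So different stages give different pairs, and $T\le n(n-1)/2$.

***4.2 Lower bound***

Let $n\ge5$, and take disjoint sets $B_j\subseteq A$, $j\in\mathbb Z_5$, of size $\lfloor n/5\rfloor$. The digraph of all arcs from $B_j$ to $B_{j+1}$ has an Euler circuit $v_0,\dots,v_N$ with $N=5\lfloor n/5\rfloor^2$.

Call $E(y;\{x,y\},A)$ the stage "$x$ beats $y$". Define $C$ by applying in turn:

1. "$v_{i-1}$ beats $v_i$", for $i=1,\dots,N$;
2. "$x$ beats $y$", for all $j$, $x\in B_{j+2}$ and $y\in B_j$;
3. the maximization of a linear order.

These stages lie in **H∩C∩O**, and $C$ is single-valued. For $e_i=\{v_{i-1},v_i\}$ we have $C(e_i)=v_{i-1}$. For $i<N$ and $W=e_i\cup e_{i+1}$ we have $C(W)=v_{i+1}$.

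Take any representation over **H∩C**, and put $s=t(W)$. Stage $t(e_{i+1})\ge s$ rejects $v_{i+1}$ from $e_{i+1}$, and hence from $W$. Stage $s$ keeps $v_{i+1}$ in $W$, so $t(e_{i+1})>s$.

By Lemma 1a, $F_s(W)$ is a proper subset of $W$ from which $C$ chooses $v_{i+1}$. It therefore omits $v_i$. By **C**, $F_s$ rejects $v_i$ from $e_i$ or from $e_{i+1}$, and the latter is excluded. Thus $t(e_i)\le s<t(e_{i+1})$, and $T\ge N$.

### 5. The domains C, O and C∩O: arbitrary functions

***5.1 Upper bound***

Add the sizes of the current sets over all $2^n$ trajectories. This sum is initially $n2^{n-1}$. A stage that does not decrease it can be omitted. Hence $D_Q(n)\le n2^{n-1}$ for each of the seven domains (compare [16, Claim 3.4]).

***5.2 Lower bound for O***

We use Evdokimov's theorem [17] (see also [18]): there is $\lambda>0$ such that, for every $k\ge2$, the graph of the $k$-dimensional cube has an induced cycle of length at least $\lambda2^k$.

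Let $n$ be large, and reserve three alternatives $e,f,g$. The sets that contain $f,g$ and omit $e$ form a cube of dimension $n-3$. Take a long induced path $Y_0,\dots,Y_N$ in it. Call a step *ascending* if $Y_i\subset Y_{i+1}$, and *descending* otherwise.

A monotone run has fewer than $n$ steps. After trimming, we may therefore assume that the first step ascends, the last descends, and $N\ge\lambda2^{n-3}-2n-2$. At least $(N-n)/2$ steps ascend.

Write $X\to X-y$ for the stage $E(y;X,X)\in\mathbf O$. To define $C$, first apply $Y_0\to Y_0-f$, and then go along the path.

- For an ascending step, apply $Y_{i+1}\to Y_i$.
- For a maximal descending run $Y_p\supset\dots\supset Y_v$, apply the stages
$$Y_p+e\to Y_p\to Y_{p+1}\to\dots\to Y_v\to Y_v-f\tag{1}$$
from left to right.

Then $C(Y_{i+1})=Y_i$ for each ascending step, and $C(Y_p+e)=Y_v-f$ for each maximal descending run. The non-fixed sets are exactly the sets $Y_i$ and these sets $Y_p+e$. They all contain $g$, which is never rejected, so $C$ has non-empty values.

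Consider any representation of $C$ over **O**.

*(i) For an ascending step, every stage that changes $Y_i$ comes before stage $t(Y_{i+1})$.*

Stage $t(Y_{i+1})$ sends $Y_{i+1}$ to $Y_i$, so by **O** it leaves $Y_i$ unchanged. Later stages do the same, because $C(Y_{i+1})=Y_i$.

*(ii) For a maximal descending run, some stage after $t(Y_p)$ changes $Y_v$.*

If a stage sends $X$ to $X'$, then by **O** it changes every $X''$ with $X'\subsetneq X''\subseteq X$. Hence every refinement of the trajectory of $Y_p+e$ into single deletions consists of non-fixed sets, apart from its last member.

The second member of such a chain is $Y_p$, since the tops of two different descending runs are not adjacent in the cube. Its last but one member contains $f$ and is therefore $Y_v$. Since the path is induced, the chain is (1).

A stage deleting two or more alternatives would allow different refinements. So the trajectory visits every set of (1), and some stage after $t(Y_p+e)$ changes $Y_v$. Finally, $C(Y_p)=Y_{p-1}\neq C(Y_p+e)$, so Lemma 1b gives $t(Y_p)<t(Y_p+e)$. This proves (ii).

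By (i) and (ii), $t$ increases strictly along the upper ends of successive ascending steps. Thus $T\ge(N-n)/2$, which gives $D_{\mathbf O}(n)\ge c\,2^n$.

***5.3 Lower bound for C and C∩O***

Let $n$ be large, $l=\lceil\log_2n\rceil$ and $h=n-4l-6$. Split $A$ into a copy of $\mathbb Z_h$, two blocks $B_0,B_1$ of size $2l$, and six *control* alternatives $a_0,a_1,z_0,z_1,b,y$. Indices of $B$, $a$ and $z$ are read modulo 2.

*Addresses.* List all $\lfloor h/2\rfloor$-element subsets of $\mathbb Z_h$ as $K_0,\dots,K_N$ so that consecutive sets differ by one exchange. The revolving-door order [19] is such a list. Here $N+1\ge2^h/(h+1)$, so $N\ge 2^{n-O(\log n)}$.

In each block, assign distinct $l$-element subsets, called *tags*, to the residues modulo $h$. This is possible because $\binom{2l}{l}\ge2^l\ge h$. Let $J_i$ be the union of $K_i$ and the tag in $B_i$ assigned to the sum of the elements of $K_i$. Put $I_i=J_{i-1}\cup J_i$. Then
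$$J_j\subseteq I_i\quad\text{only for }j\in\{i-1,i\}.\tag{2}$$
Indeed, let $i'\in\{i-1,i\}$ have the parity of $j$. The inclusion forces $J_j$ and $J_{i'}$ to have the same tag, so $K_j$ and $K_{i'}$ have the same sum. Each is obtained from $K_{i-1}\cup K_i$ by deleting one residue. Hence they coincide.

*The function.* For $1\le i\le N$, put
$$U_i=I_i\cup\{a_i,z_0,z_1,b,y\},\qquad X_i=J_i\cup\{a_{i+1},z_{i+1},b,y\},$$
$$M_i=U_i-z_i,\qquad P_i=U_i-a_i,\qquad V_i=M_i-b.$$
Define $C$ by applying, for $i=1,\dots,N$ in turn, the three stages
$$E(z_i;\{a_i,z_i\},U_i),\qquad E(y;\{b,y\},M_i),\qquad E(a_{i+1};\{b,a_{i+1}\},X_i).$$
They have non-empty values and lie in **C∩O** by Lemma 2.

Follow the trajectories of the sets $U_j,P_j,V_j,X_j$. Only control alternatives are ever rejected. By (2), the three stages with index $i$ can therefore affect only the trajectories of $U_i,P_i,V_i,X_i$ and, if $i>1$, of $X_{i-1}$. By induction, the first four are still unchanged, and the last has reached $X_{i-1}-a_i$.

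- The first stage changes only $U_i$. The sets $P_i$, $X_i$ and $X_{i-1}-a_i$ omit $a_i$, and $V_i$ omits $z_i$.
- The second stage changes only $M_i$. The sets $P_i$ and $X_{i-1}-a_i$ contain $z_i$, the set $X_i$ contains $a_{i+1}$, and $V_i$ omits $b$.
- The third stage changes only $X_i$, since none of the other sets is contained in $X_i$.

Thus $P_i$ and $V_i$ are fixed, $C(U_i)=M_i-y$, and $C(X_i)=X_i-a_{i+1}$.

*The bound.* Consider any representation of $C$ over **C**. The fixed sets $P_i$ and $V_i$ contain $y$ and have union $U_i$. So no stage rejects $y$ from $U_i$.

The trajectory of $U_i$ therefore passes to $M_i$ at some stage $\alpha_i$, and to $M_i-y$ at some stage $\beta_i>\alpha_i$. Put $\gamma_i=t(X_i)$.

If $\gamma_i<\beta_i$, then stage $\beta_i$ leaves both $X_i-a_{i+1}$ and $V_i$ unchanged. These sets contain $y$ and have union $M_i$, which contradicts **C**. Hence $\beta_i\le\gamma_i$.

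If $i<N$ and $\alpha_{i+1}\le\gamma_i$, then $X_i$ reaches stage $\alpha_{i+1}$ unchanged. That stage keeps $z_{i+1}$ both in $X_i$ and in $P_{i+1}$. Their union is $U_{i+1}$, which again contradicts **C**. Hence $\gamma_i<\alpha_{i+1}$.

We obtain $\alpha_1<\beta_1<\alpha_2<\dots<\beta_N$, so $T\ge2N$. The bound applies in particular to representations over **C∩O**.

### 6. The domains C, O and C∩O: single-valued functions

In this section $C$ is single-valued.

***6.1 Representation over C∩O***

Put $G_{k,x}(X)=\{x\}$ if $x\in X\subseteq Y$ for some $k$-element set $Y$ with $C(Y)=x$. Otherwise put $G_{k,x}(X)=X$.

If $X$ is sent to $\{x\}$, then so is each of its subsets containing $x$. This gives **O**. It also gives **C**: the alternative $x$ is never rejected, and if $X'\cup X''$ is sent to $\{x\}$, then so is one of $X',X''$.

For $k=2,\dots,n$, apply the $n$ functions $G_{k,x}$ in any order. A set $X$ with $|X|\geq2$ is unchanged until $G_{|X|,C(X)}$ replaces it by $C(X)$. This uses $n(n-1)$ stages. Together with paragraph 2.1, it proves part 3° of Theorem 2.

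***6.2 Bounds for C***

For $2\le k\le n$, put $G_k(X)=C(X)$ if $|X|=k$, $G_k(X)=\emptyset$ if $1<|X|<k$, and $G_k(X)=X$ otherwise.

Condition **C** needs checking only for incomparable sets. If $y$ is chosen from two such sets, then neither is a singleton, so both have at least $k$ elements. Their union has more than $k$ elements and is chosen in full. Thus $G_k\in\mathbf C$, and $G_2,\dots,G_n$ represent $C$ in $n-1$ stages.

For the lower bound, let $A=\mathbb Z_n$, and let $\sigma(X)$ be the sum of the elements of $X$. Put $C(X)=\sigma(X)$ if $\sigma(X)\in X$, and choose any element otherwise. Consider a representation over **C**. Let $|X|\ge n/2+4$, and let stage $t(X)$ reject $y$ from $X$.

There are at least $(n-2)/2$ disjoint two-element sets with sum $\sigma(X)-y$. At most $n-|X|+1$ of them are not contained in $X-y$, so at least two are contained in it. Deleting them separately gives sets $X',X''$ of size $|X|-2$ with union $X$ and $C(X')=C(X'')=y$.

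By **C**, stage $t(X)$ rejects $y$ from one of them, say $X'$. Since $C(X')=y$, this set cannot reach that stage unchanged, so $t(X')<t(X)$. Starting from $A$, we can repeat this step at least $n/4-2$ times. Hence $T\ge n/4-1$.

***6.3 Lower bound for O and C∩O***

Represent the function of Example 1 over **O**. Let $|X|\ge3$, and let stage $t(X)$ reject $x$ from $X$. Since $x$ is not removable, Lemma 1b gives $t(X-x)<t(X)$. Descending from $A$ to a two-element set, we get $T\ge n-1$.

***6.4 Upper bound for O***

An *elimination scheme* $p$ assigns to every $X$ with $|X|\ge2$ a subset $p(X)$ with one element fewer. The *path* of $X$ is the chain $X,p(X),p(p(X)),\dots$ down to a singleton. The element of this singleton is denoted by $w(X)$.

In a *random* scheme, the deleted elements are uniform and independent for different $X$. The path of any given set is then a uniformly distributed chain.

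We shall use $10n$ random schemes in succession. Each presentation waits until one of them offers it a path that leads to the required alternative and contains no presentation that is still waiting.

**Lemma 3.** Let $x\in X$ and $|X|\ge2$. In a random scheme, with probability at least $1/3$ there is $a\in X-x$ such that $w(X-a)=x$.

*Proof.* Put $k=|X|-1$, and let $\nu$ be the number of such $a$. By symmetry, $\mathbb E\nu=1$. The case $k=1$ is trivial, so let $k\ge2$ and take distinct $a,b\in X-x$.

If the paths of $X-a$ and $X-b$ both end at $x$, they have a first common member $S$, where $x\in S\subseteq X-a-b$. The two portions before $S$ and the common portion from $S$ onwards prescribe the values of $p$ on different sets. So, for a given $S$ of size $s$, the probability is at most $\binom ks^{-2}s^{-1}$.

There are $\binom{k-2}{s-1}$ such sets $S$. Therefore
$$\mathbb E\,\nu(\nu-1)\le k(k-1)\sum_{s=1}^{k-1}\frac{\binom{k-2}{s-1}}{s\binom ks^2}=\sum_{s=1}^{k-1}\frac{k-s}{\binom ks}=\frac k2\sum_{s=1}^{k-1}\binom ks^{-1}\le2.$$
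For the last inequality, the final sum equals $1/2$ if $k=2$. If $k\ge3$, it is at most $2/k+(k-3)/\binom k2\le4/k$.

Thus $\mathbb E\nu^2\le3$, and the Cauchy–Schwarz inequality gives $\Pr(\nu>0)\ge1/3$. ∎

Take independent random schemes $p_1,\dots,p_J$, where $J=10n$. For $|X|\ge2$, call $j$ *suitable* for $X$ if the $p_j$-path of some set $X-a$, $a\in X$, ends at $C(X)$. In that case, let $e_j(X)$ be the set $X-a$ for the first such $a$ in a fixed order of $A$.

Define $\tau(X)$ by induction on $|X|$. For singletons, put $\tau(X)=0$. For larger sets, let $\tau(X)$ be the least suitable $j$ such that
$$\tau(Y)<j\quad\text{for every }Y\text{ on the }p_j\text{-path of }e_j(X).\tag{3}$$
If there is no such $j$, put $\tau(X)=\infty$.

**Lemma 4.** With positive probability, all values of $\tau$ are finite.

*Proof.* We adapt the delay-sequence method from packet routing [20, 21].

Fix $X$ with $|X|\ge2$ and a set of sizes $\Sigma\subseteq\{2,\dots,n\}$. Start with $Y=X$ and examine $j=J,J-1,\dots,1$. If $j$ is suitable for the current set $Y$, replace $Y$ by the member of the $p_j$-path of $e_j(Y)$ whose size is the largest element of $\Sigma$ below $|Y|$. If $j$ is not suitable, or $\Sigma$ has no such element, keep $Y$. Let $L(X,\Sigma)$ count the indices that were suitable when examined.

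When $j$ is examined, the current set has at least two elements and depends only on $p_{j+1},\dots,p_J$. By Lemma 3, $j$ is suitable with conditional probability at least $1/3$. Hence $\mathbb E\,4^{-L(X,\Sigma)}\le(3/4)^J$, and
$$\Pr\big(L(X,\Sigma)\le n\big)\le4^n(3/4)^{10n}.$$
There are at most $4^n$ pairs $(X,\Sigma)$, and $16\,(3/4)^{10}<1$. So with positive probability $L(X,\Sigma)>n$ for all pairs.

Suppose now that $\tau(X)=\infty$. Start with $Y=X$ and examine $j=J,\dots,1$, maintaining $\tau(Y)>j$ at the moment when $j$ is examined. If $j$ is not suitable for $Y$, keep $Y$. If it is suitable, then (3) fails for $Y$. In that case replace $Y$ by a member $Y'$ of the $p_j$-path of $e_j(Y)$ with $\tau(Y')\ge j$.

Every suitable index strictly decreases $|Y|$, and no singleton is reached. If $\Sigma$ is the set of sizes visited, this is exactly the walk that defines $L(X,\Sigma)$. Hence $L(X,\Sigma)\le n$, which is impossible on the event found above. ∎

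Fix schemes for which all values of $\tau$ are finite. For $s=1,\dots,21n$ and $|X|\ge2$, put $j=(s+|X|-n)/2$ and
$$F_s(X)=\begin{cases}e_j(X),&\text{if }j=\tau(X),\\ p_j(X),&\text{if }j\text{ is an integer and }\tau(X)<j\le J,\\ X,&\text{otherwise.}\end{cases}$$
Sets with at most one element are left unchanged.

The function $F_s$ rejects at most one alternative, and it changes only sets whose size has one particular parity. It therefore leaves its own values unchanged and satisfies **O**.

Let $|X|=k\ge2$ and $j=\tau(X)$. The set $X$ is unchanged until stage $2j+n-k$, which sends it to $e_j(X)$. From then on, the stage number grows by one while the size falls by one, so the index $j$ stays the same.

By (3), the trajectory follows the $p_j$-path of $e_j(X)$. It arrives at $C(X)$ at stage $2j+n-2\le21n$. Thus $F_1,\dots,F_{21n}$ represent $C$, and the proof of Theorem 3 is complete. ∎

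## References

1. Aizerman M., Aleskerov F. Theory of Choice. Elsevier, North-Holland, 1995.
2. Shvydun S. Normative properties of multi-criteria choice procedures and their superpositions: II. arXiv:1611.00521, 2016.
3. Shvydun S. Normative properties of multi-criteria choice procedures and their superpositions: I. arXiv:1611.00524, 2016.
4. Plott C.R. Path independence, rationality, and social choice // Econometrica. 1973. Vol. 41. P. 1075–1091.
5. Aizerman M.A., Malishevski A.V. General theory of best variants choice: some aspects // IEEE Transactions on Automatic Control. 1981. Vol. 26. P. 1030–1040.
6. Danilov V.I. Sequential choice functions and stability problems. arXiv:2401.00748, 2024.
7. Aleskerov F., Cinar Y. 'q-Pareto-scalar' two-stage extremization model and its reducibility to one-stage model // Theory and Decision. 2008. Vol. 65.
8. Masatlioglu Y., Nakajima D., Ozbay E. Revealed attention // American Economic Review. 2012. Vol. 102. P. 2183–2205.
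9. Lleras J., Masatlioglu Y., Nakajima D., Ozbay E. When more is less: limited consideration // Journal of Economic Theory. 2017. Vol. 170. P. 70–85.
10. Lleras J., Masatlioglu Y., Nakajima D., Ozbay E. Path-independent consideration // Games. 2021. Vol. 12. Article 21.
11. Sholomov L.A. The complexity of the sequential choice mechanism // Fundamentals of Computation Theory. Lecture Notes in Computer Science. Vol. 278. Springer, 1987.
12. Sholomov L.A. On the complexity of problems of minimization and compression of models of sequential choice (in Russian) // Diskretnyi Analiz i Issledovanie Operatsii, Ser. 1. 1999. Vol. 6. No. 3. P. 87–109.
13. Manzini P., Mariotti M. Sequentially rationalizable choice // American Economic Review. 2007. Vol. 97. P. 1824–1839.
14. Manzini P., Mariotti M. Choice by lexicographic semiorders // Theoretical Economics. 2012. Vol. 7. P. 1–23.
15. Apesteguia J., Ballester M.A. Choice by sequential procedures // Games and Economic Behavior. 2013. Vol. 77. P. 90–99.
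16. Cameron P.J., Castillo-Ramirez A., Gadouleau M., Mitchell J.D. Lengths of words in transformation semigroups generated by digraphs. arXiv:1602.00935, 2016.
17. Evdokimov A.A. On the maximal length of a chain in the unit n-dimensional cube (in Russian) // Matematicheskie Zametki. 1969. Vol. 6. P. 309–319.
18. Abbott H.L., Katchalski M. On the snake in the box problem // Journal of Combinatorial Theory, Series B. 1988. Vol. 45. P. 13–24.
19. Nijenhuis A., Wilf H.S. Combinatorial Algorithms. 2nd ed. Academic Press, 1978.
20. Aleliunas R. Randomized parallel communication // Proceedings of the First ACM Symposium on Principles of Distributed Computing. 1982. P. 60–72.
21. Upfal E. Efficient schemes for parallel communication // Journal of the ACM. 1984. Vol. 31. P. 507–517.
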